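# Optimal Run-Time for Bounding the Likelihood of Dinucleotide Phylogenetic Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variational bounds of Wexler and Geiger for dinucleotide phylogenetic models cut an alignment into blocks of $k$ sites. With suitable potentials they determine the log-likelihood to within $O(1/k)$ per site and species, in time $4^k$ times a polynomial. We prove that no method has a substantially better worst-case trade-off. Fix any rate matrix that changes one nucleotide at a time, with all such changes having positive rate. If no rate depends on the neighboring nucleotide, the likelihood is computable with linearly many operations. For every other matrix, an error of $\epsilon$ per site and species requires time $2^{\Omega(1/\epsilon)}$ under the Exponential Time Hypothesis (ETH). No gap version of the hypothesis is needed. The hard instances are multifurcating trees of depth four, whose branch lengths are at least inverse polynomial in the number of sites. Under the Strong ETH, and with exponentially short branches allowed, the base 4 is optimal as well.

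**Key words:** algorithms, computational complexity, context-dependent substitution, phylogenetic likelihood, variational bounds.

## 1. INTRODUCTION

THE RATE AT WHICH A NUCLEOTIDE MUTATES depends on its neighbors, most visibly in CpG pairs. The model of Siepel and Haussler (2003) accounts for this with a $16\times16$ matrix of substitution rates between dinucleotides. Its sites are no longer independent, so the algorithm of Felsenstein (1981) cannot be run on each site separately. Jojic et al. (2004) therefore bounded the likelihood from below by variational methods. Wexler and Geiger (2008) added upper bounds, using a distribution that splits into blocks of $k$ sites. Their Figure 3 shows accuracy and run-time both growing with $k$.

Known hardness results do not say whether this trade-off is necessary. Inference is hard on graphs of large treewidth when the potentials may be chosen freely (Chandrasekaran et al., 2008), and for certain spin systems on planar graphs (Goldberg et al., 2015; Guo and Zhang, 2026). Here, however, all transition probabilities come from one fixed matrix, and only the tree and the observed sequences can be chosen. The hardness of maximum likelihood phylogeny (Roch, 2006) concerns the search for a tree. For related continuous-time models, Mathews and Schmidler (2025a,b) give sampling algorithms, and a lower bound for one importance sampler.

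In this paper, we determine the trade-off for every rate matrix that changes one nucleotide at a time, with positive rates. Let the tree have $m$ nodes and the alignment $n$ sites. Blocks of $O(1/\epsilon)$ sites bound the log-likelihood within $\epsilon mn$, whatever the branch lengths (Theorem 1). Our main result is that, under ETH, any context dependence at all makes time $2^{\Omega(1/\epsilon)}$ necessary in the worst case (Theorem 2). This holds for multifurcating trees with branch lengths at least $n^{-O(1)}$, and for binary trees if exponentially short branches are allowed. Under the Strong ETH, again with exponentially short branches, approximating the likelihood within a factor of 2 requires time essentially $4^n$ (Theorem 3).

Cutting into blocks follows the approach of Baker (1994), so the closest lower bounds are those for planar and geometric approximation schemes. There, ETH gives nearly tight bounds (Marx, 2007), while tight ones use the stronger Gap-ETH (see Cáceres et al., 2026). In our setting ETH suffices. A constant number of ancestral species can run a finite automaton along the whole sequence, and such an automaton can test the parity of any subset of the constraints of a formula. An error-correcting code then creates the gap.

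Several ingredients are borrowed. Combining constraints through a code goes back at least to Håstad et al. (1993); see also Bhattiprolu et al. (2025). Our encoding of automata by independent sets follows Feige et al. (1996). The use of short branches rests on the link between likelihood and parsimony (Tuffley and Steel, 1997), and Theorem 3 is in the spirit of Lokshtanov et al. (2018).

Section 2 describes the model and derives the guarantee of the block bounds. Section 3 shows how any context-dependent matrix can simulate automata, and Section 4 proves the lower bounds. Section 5 discusses their limits. The appendix treats the most probable explanation.

## 2. PRELIMINARIES

We define the model (Section 2.1), analyze the block bounds (Section 2.2), and state the complexity assumptions (Section 2.3). Logarithms are natural, and $[\cdot]$ denotes an indicator.

### 2.1. Phylogenetic HMM model

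Let $\Sigma=\{A,C,G,T\}$. Fix a rational rate matrix $B$ on $\Sigma^2$. We assume throughout that $B(ab,cd)>0$ when $ab$ and $cd$ differ in one position, and that $B(ab,cd)=0$ when they differ in both. Also fix a first-order Markov chain $\rho$ on $\Sigma$ with positive rational transition probabilities. Constants may depend on $B$ and $\rho$.

With $P_t=e^{tB}$, define
$$
\ell_t(ab,cd)=\log\frac{P_t(ab,cd)}{\sum_{d'}P_t(ab,cd')}.
$$
Along a branch of length $t$, a parent sequence $x$ yields the child sequence $z$ with probability
$$
\pi_t(z\mid x)=\exp\sum_{j=1}^n\ell_t(x_{j-1}x_j,\,z_{j-1}z_j).
$$
To start this recursion, every sequence has a site 0 holding $A$. The root sequence is drawn from $\rho$.

An *instance* consists of a rooted tree with $m$ nodes, positive rational branch lengths written in binary, and sequences $y$ of length $n$ at the leaves. Its likelihood is $Z=\sum_hP(h,y)$, where $h$ ranges over the sequences of the internal, or *hidden*, nodes.

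We call $B$ *context independent* if, for $a\ne c$ and $b\ne d$, the rate $B(ab,cb)$ does not depend on $b$ and the rate $B(ab,ad)$ does not depend on $a$. Then $B=L\otimes I+I\otimes R$ for two rate matrices on $\Sigma$, and $\ell_t(ab,cd)=\log e^{tR}(b,d)$. The graphical model is then a tree, so $Z$ is computable in $O(mn)$ arithmetic operations. Every other matrix is *context dependent*.

**Lemma 1.** *There is a function $g$ such that, for $0<t\le1$,*
$$
\ell_t(ab,cd)=[b\ne d]\log t+g(ab,cd)+O(t).\tag{1}
$$
*For $t\ge1$ we have $\ell_t=O(1)$.*

**Proof.** An entry of $P_t$ between dinucleotides at Hamming distance $i$ equals $t^i$ times a positive constant, up to a factor $e^{O(t)}$. The denominator in $\ell_t$ has this form with $i=[a\neq c]$, which gives Eq. 1. For $t\ge1$, every entry of $P_t=P_{t-1}P_1$ is at least the smallest entry of $P_1$. ■

### 2.2. Variational bounds from blocks

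Write $P(h,y)=\prod_i\Psi_i$, with one conditional probability $\Psi_i$ for each node and site. At the sites $k+1,2k+1,\dots$, let $\Phi_i$ be the maximum of $\Psi_i$ over the letters at the preceding site. At all other sites let $\Phi_i=\Psi_i$. Put $Q=\prod_i\Phi_i$. Bounding by dominating potentials is a standard device (Larkin, 2003).

By Lemma 1 there is a constant $\kappa$, independent of the branch lengths, such that $e^{-\kappa}\Phi_i\le\Psi_i\le\Phi_i$. This yields the following guarantee.

**Theorem 1 (block bounds).** *For every instance and every $k\geq1$, one can compute numbers $Z^-\le Z\le Z^+$ with*
$$
\log(Z^+/Z^-)\le\kappa m\lfloor (n-1)/k\rfloor
$$
*in $O(4^kmn)$ arithmetic operations. The power-mean upper bound of Wexler and Geiger (2008, Theorem 1), used with this $Q$ and a large enough scaling factor, is at most $2Z^+$.*

**Proof.** Take $Z^+=\sum_hQ$ and $Z^-=e^{-\kappa m\lfloor(n-1)/k\rfloor}Z^+$. The sum factors over the blocks. In each block, run Felsenstein's algorithm on vectors of length $4^k$. Passing a vector along a branch one site at a time costs $O(k4^k)$ operations.

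With all potentials scaled by $\alpha$, and $\nu=mn$, the power-mean bound is
$$
\alpha^{-\nu}\sum_h\frac1\nu\sum_i\frac{\log\alpha\Phi_i}{\prod_l(\log\alpha\Phi_l)^{1/\nu}}\;(\alpha^\nu Q)^{\log(\alpha\Psi_i)/\log(\alpha\Phi_i)}.
$$
For large $\alpha$, all the logarithms lie in $[\frac12\log\alpha,\log\alpha]$. The fraction is then at most 2, the exponent is at most 1, and $\alpha^\nu Q\geq1$. ■

### 2.3. Complexity assumptions

Algorithms are deterministic. ETH asserts that 3-SAT needs time $2^{\Omega(N)}$ on $N$ variables. The Strong ETH asserts that for each $\delta>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O((2-\delta)^N)$ (Impagliazzo and Paturi, 2001).

We use the sparsification lemma (Impagliazzo et al., 2001). For fixed $q$ and $\delta>0$, it writes a $q$-CNF on $N$ variables, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $q$-CNFs in which each variable occurs $O(1)$ times. In particular, ETH also holds with $N$ counting occurrences of literals.

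## 3. SIMULATING AUTOMATA WITH A CONTEXT-DEPENDENT MODEL

From now on $B$ is context dependent. We show that leaves can couple adjacent sites of their parent (Section 3.1). We use this to count independent sets (Section 3.2), and then to run automata (Section 3.3).

### 3.1. Interactions between adjacent sites

Call $F:\Sigma^2\to\mathbb R$ *additive* if it has the form $F(a,b)=F_1(a)+F_2(b)$.

**Lemma 2.** *There are letters $c,d$ and a rational $t_0\in(0,1]$ such that $(a,b)\mapsto\ell_{t_0}(ab,cd)$ is not additive.*

**Proof.** Suppose not. By continuity, these functions are additive for all $t\in(0,1]$. Fix $a$ and $c$. Then $e^{\ell_t(ab,cd)}=u_d\,e^{\ell_t(cb,cd)}$, where $u_d$ does not depend on $b$.

Summing over $d$ shows that the stochastic matrix $(e^{\ell_t(cb,cd)})_{b,d}$ maps $u$ to the all-ones vector. For small $t$ this matrix is close to the identity, hence invertible, so every $u_d$ equals 1. It follows that, for small $t$,
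$$
P_t(ab,cd)\,P_t(cb,cb)=P_t(ab,cb)\,P_t(cb,cd).\tag{2}
$$
For $a\ne c$ and $b\ne d$, the coefficients of $t^2$ give
$$
B(ab,ad)\,B(ad,cd)=B(ab,cb)\,B(cb,cd).\tag{3}
$$

Both identities are preserved when $B$ is conjugated by a positive diagonal matrix. Put $\lambda(aA)=1$ and $\lambda(ad)=B(aA,ad)$ for $d\ne A$, and let
$$
B'(ab,cd)=\lambda(ab)B(ab,cd)/\lambda(cd).
$$
Then $B'(aA,ad)=1$ for $d\neq A$. Eq. 3 with $b=A$ gives $B'(ad,cd)=B'(aA,cA)$. Using this in Eq. 3 gives $B'(ab,ad)=B'(cb,cd)$ for $b\neq d$. Thus $B'=W+\operatorname{diag}(v)$, where $W=L\otimes I+I\otimes R$, and $L,R$ have zero diagonal and positive entries elsewhere.

Expanding the exponential, each entry of $e^{tB'}$ equals the corresponding entry of $e^{tW}$ times $1+t\bar v+O(t^2)$. Here $\bar v$ is the average of $v$ over the vertices of the shortest paths between the two dinucleotides. When there are two such paths, they have equal weight by Eq. 3. The matrix $e^{tW}=e^{tL}\otimes e^{tR}$ satisfies Eq. 2 exactly. Comparing the first-order corrections therefore gives
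$$
\frac{2v_{ab}+2v_{cd}+v_{ad}+v_{cb}}6+v_{cb}=\frac{v_{ab}+v_{cb}}2+\frac{v_{cb}+v_{cd}}2,
$$
that is, $v_{ad}+v_{cb}=v_{ab}+v_{cd}$. So $v$ is additive, and $B'=L'\otimes I+I\otimes R'$ for matrices $L',R'$ with positive off-diagonal entries.

The tensor product of the Perron vectors of $L'$ and $R'$ is a positive eigenvector of $B'$. So is $\lambda$, because the rows of $B$ sum to zero. By the Perron–Frobenius theorem they are proportional, so $\lambda(ab)=\lambda_1(a)\lambda_2(b)$. Undoing the conjugation shows that $B$ is context independent, a contradiction. ■

A *pair* is an ordered pair $S=(S(0),S(1))$ of distinct letters. We call 0 and 1 their *labels*. The mixed difference of $F$ on two pairs is
$$
F[S,S']=\sum_{\sigma,\sigma'\in\{0,1\}}(-1)^{\sigma+\sigma'}F(S(\sigma),S'(\sigma')).
$$
All mixed differences vanish exactly when $F$ is additive.

**Lemma 3.** *There are pairs $\omega_1,\omega_2,\dots$ of period 4, a set $Y$ of one or two sequences of period 2, and a constant $\Delta>0$, such that the functions*
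$$
F_j(a,b)=\sum_{y\in Y}\ell_{t_0}(ab,y_{j-1}y_j)
$$
*satisfy $F_j[\omega_{j-1},\omega_j]\ge\Delta$ for all $j\ge2$.*

**Proof.** Let $F=\ell_{t_0}(\cdot,cd)$ be as in Lemma 2, and let $F'=\ell_{t_0}(\cdot,dc)$. We first find pairs with $F[S,S']\ne0$ and $F[S',S]\ne0$. If $F[S,S]\ne0$ for some $S$, take $S'=S$. Otherwise $F(a,b)+F(b,a)=F(a,a)+F(b,b)$ for all $a,b$. Then $F[S',S]=-F[S,S']$ always, and any nonzero mixed difference will do.

Place $S$ at odd sites and $S'$ at even sites. Take $p$ copies of $cdcd\cdots$ and $p'$ copies of $dcdc\cdots$. The resulting mixed differences alternate between
$$
pF[S,S']+p'F'[S,S']\quad\text{and}\quad pF'[S',S]+p'F[S',S].
$$
These are nonzero linear forms in $(p,p')$. Each vanishes on at most one of $(1,0),(0,1),(1,1)$, so some choice makes both nonzero.

Reversing a pair changes the sign of a mixed difference. Orient the pairs from left to right so that all signs are positive. The orientations repeat with period 4. ■

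Let $\eta_j$ be the pair formed by the two letters outside $\omega_j$, in alphabetical order.

### 3.2. Trees that count independent sets

A *system* consists of:

- a set $V\subseteq\{2,\dots,n-1\}$ containing no two consecutive sites, and a subset $X\subseteq V$;
- graphs $G_1,\dots,G_M$ on $V$, in each of which $X$ is independent, with vertex weights $w_i:V\to\{0,1,2\}$;
- for each $j\in X$, a pair $\xi_j$ that shares at least one letter with $\eta_j$, each shared letter having the same label in both.

The system has *width* $D\geq1$ if the edges of each $G_i$ are split into $D$ classes so that, within a class, the closed intervals spanned by the edges are disjoint. All degrees are then at most $D$.

For $x\in\{0,1\}^X$ and a parameter $\beta$, put
$$
T_i(x)=\sum_Ie^{\beta w_i(I)},\qquad T(x)=\prod_{i=1}^MT_i(x),
$$
where $I$ ranges over the independent sets of $G_i$ with $I\cap X=\{j:x_j=1\}$. Let $z^x$ be the sequence with $\xi_j(x_j)$ at each $j\in X$ and $A$ elsewhere.

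**Lemma 4.** *For each $D$ there is a constant $C$ with the following property. Given a system of width $D$ and an integer $\beta\ge\max(C,\log nM)$, one can construct in time polynomial in $n,M,\beta$ an instance of depth four, with $\Theta(M\beta)$ nodes and branch lengths in $[e^{-C\beta},1]$. One can also compute $\log\Lambda$, to any constant accuracy, for a number $\Lambda\le 1$ with $|\log\Lambda|=O(nM\beta)$. The probability $f(z)$ of the leaves, given the root sequence $z$, satisfies:*

*(a) $\frac12\Lambda T(x)\le f(z^x)\le5\Lambda T(x)$ for every $x$;*

*(b) $f(z)\le e^{-\beta}\max_xf(z^x)$ if $z$ is not of the form $z^x$.*

*Moreover, each term of the expanded product $T(x)$, multiplied by $\Lambda/2$, is at most the probability, given the root $z^x$, of the leaves together with a single configuration of the hidden nodes.*

**Proof.** Constants in this proof may depend on $D$. Put $J=C_1\beta$ and $\tau=e^{-C_2\beta}$. The integer $C_1$ is chosen large, and then $C_2$ much larger.

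*Hidden nodes.* The root has $M$ children, called *hubs*, one for each graph. Each hub has $D$ children, called *adapters*, one for each class of edges. Each adapter has one hidden child, called a *wire*. All these branches have length $e^{-J}$.

A *cell* is a hidden node together with a site. Each cell receives a *list* of intended letters. The following cells are *free*, and their lists are pairs.

- The root has list $\xi_j$ at each $j\in X$.
- Each hub has list $\eta_j$ at each $j\in V$.
- For an edge $uv$ with $u<v$, the adapter of its class has list $(\eta_u(0),\omega_u(1))$ at $u$ and list $(\eta_v(1),\omega_v(1))$ at $v$. The wire of its class has list $\omega_j$ at each $j\in[u,v]$.

Every other cell has list $\{A\}$. A configuration is *proper* if every cell holds a letter from its list. It is then described by the labels $\sigma_c\in\{0,1\}$ at the free cells $c$.

We join free cells by *links*. At each $j\in X$, the root is linked to every hub. For each edge $uv$ there is a chain of links
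$$
(\text{hub},u),\ (\text{adapter},u),\ (\text{wire},u),\dots,(\text{wire},v),\ (\text{adapter},v),\ (\text{hub},v).
$$
The last link of a chain is an *exclusion*, violated when both labels are 1. All other links are *equalities*, violated when the labels differ. Proper configurations with root $z^x$ and no violated link correspond bijectively to the terms of $T(x)$.

The *type* of a free cell at site $j$ records which of the four kinds of node it belongs to, the residue $j\bmod4$, and the weight $w_i(j)$ if the node is hub $i$. It also records the lists at sites $j-1,j,j+1$ in the node, its parent, and its hidden children. Since all hubs have the same lists, each node has at most $K$ types, for a constant $K=K(D)$.

*Leaves.* Each wire receives $J$ copies of the sequences in $Y$, on branches of length $t_0$. All other leaves come in *quartets*.

A quartet at a hidden node is specified by a real number $\theta$ and a bit $s_j$ for each free site. Its leaves are indexed by $(p_0,p_1)\in\{0,1\}^2$. Leaf $(p_0,p_1)$ has branch length $\tau e^{-\theta(p_0+p_1)/2}$. At a free site $j$ it holds the list letter with label $s_j\oplus p_{j\bmod2}$, and elsewhere it holds $A$.

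Quartets have two useful properties. First, at a free site with label $\sigma$, the four terms $[b\ne d]\log t$ of Eq. 1 add up to
$$
2\log\tau-\tfrac32\theta+\theta[\sigma\ne s_j].
$$
Up to a constant, this is $(1-2s_j)\theta\sigma$. Second, at any two consecutive sites the four leaves run uniformly through the product of the two lists. Hence the sum of their four $g$-terms depends on neither $s$ nor $\theta$. We treat that sum as one term.

Take two quartets with the same $\theta$. In one let all $s_j=0$, and in the other let $s_j=0$ exactly at the cells of a given type. Together they add $2\theta$ to the coefficient of $\sigma_c$ at cells of that type, and nothing at other cells.

Each hidden node other than the root receives $2K$ quartets, which let us add any desired coefficient for each type. The root receives $M$ copies of such a collection. We will use only values $\theta=O(J)$.

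*The weight of a proper configuration.* By *weight* we mean the probability of the configuration and the leaves, given the root. Apply Eq. 1 to all branches except those carrying $Y$. The remainders total $O(nMe^{-J})<0.05$. Apart from the adjustable quartet terms, the log-weight consists of three kinds of terms.

1. *The terms $-J[b\ne d]$ between hidden nodes.* Such a term is affine in the labels unless both cells are free, in which case they are linked. At an equality, the shared letters have equal labels, so the mixed difference is $J$ or $2J$. At an exclusion, the one shared letter has different labels, so the mixed difference is $-J$.

2. *The terms $JF_j$ at wires.* Such a term is affine unless both cells are free. In that case they are linked, because distinct intervals of a class are at distance at least 2. The mixed difference is then at least $J\Delta$.

3. *The $g$-terms.* The free cells in such a term are at most one cell, or two linked cells, or three cells joined by two equalities. When those links hold, the labels are either all equal or range over $00,01,10$. These patterns are affinely independent. So the term agrees with an affine function with $O(1)$ coefficients when its links hold, and differs from it by $O(1)$ otherwise. Each link lies in $O(1)$ such terms.

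A function of two bits with mixed difference $\mu$ equals an affine function plus $\mu\sigma\sigma'$. It also equals an affine function minus $\frac\mu2[\sigma\ne\sigma']$. Use the first form at exclusions and the second at equalities, and treat identical terms identically.

The total coefficient of $\sigma_c$ in all these affine functions then depends only on the type of $c$. It does not depend on the quartet parameters. It is $O(J)$ away from the root and $O(MJ)$ at the root. We choose the quartet parameters to change this coefficient to $\beta w_i(j)$ at site $j$ of hub $i$, and to 0 at every other free cell. Rounding the branch lengths to rationals, with relative error $e^{-3\beta}$, adds less than $0.05$ to the total error.

Let $\Lambda$ be the weight of the proper configuration with all labels 0, which violates no link. The log-weight of any proper configuration is then within $0.2$ of
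$$
\log\Lambda+\beta\sum_{i,j}w_i(j)\,\sigma_{(\text{hub }i,\,j)}-\Pi(\sigma).\tag{4}
$$
Here $\Pi=0$ if no link is violated, and $\Pi\ge\Gamma\nu$ if $\nu$ links are violated, where
$$
\Gamma=\tfrac12\min(1,\Delta)J-O(1).
$$
This proves the lower bound in (a) and the last assertion of the lemma.

*Violated links.* Fix the root $z^x$ and a proper configuration with $\nu\ge1$ violated links. Repair it in three steps. First set the hub labels on $X$ to $x$. Next, for every edge whose two hub labels are 1, set to 0 the label of an endpoint outside $X$. Finally, copy the hub label at the left end of each chain along its equalities. No link is now violated.

An edge treated in the second step either had a violated link in its chain or meets a label changed in the first step. Hence at most $(D+1)\nu$ hub labels change, and the linear part of Eq. 4 decreases by $O(\beta\nu)$.

The original configuration is determined by the repaired one, the set of changed hub labels, and the set of violated links. There are $(nM)^{O(\nu)}=e^{O(\beta\nu)}$ choices for these two sets. The constants here do not depend on $C_1$. So, for large $C_1$, the proper configurations with violations have total weight at most
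$$
e^{0.2}\Lambda T(x)\sum_{\nu\ge1}e^{(O(\beta)-\Gamma)\nu}\le e^{0.2}\Lambda T(x).
$$

*Improper configurations.* In any configuration, replace one letter outside its list by the first letter of that list. In each quartet of that node, the number of mismatches at that site falls from 4 to at most 2. By Lemma 1, all other effects on the log-weight are $O(J)$. At the root, both the number of quartets and the other effects are multiplied by $M$. For large $C_2$, the weight therefore grows by a factor of at least $e^{3\beta}$.

Applied to the root cells, this proves (b). Applied to the other cells, it shows that including improper configurations multiplies the total weight by at most $(1+3e^{-3\beta})^{O(nM)}\le2$. Since $4e^{0.2}<5$, this completes (a).

Finally, there are $\Theta(M\beta)$ branches carrying $Y$, each contributing $O(1)$ per site to $|\log\Lambda|$. There are $O(M)$ other branches, each contributing $O(\beta)$ per site. ■

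### 3.3. Independent sets that run automata

A *program* of length $N$ is a deterministic automaton with four states that reads $x_1,\dots,x_N$ in order. Its transition rule may change from step to step.

We build a graph with one *group* of nine vertices for each step $i$. The group contains an input vertex $v_i$ of weight 1. It also contains a clique of eight transition vertices $(i,q,b)$, one for each state $q$ and bit $b$. Such a vertex has weight $2-b$, with two exceptions: its weight is 0 if $i=1$ and $q$ is not the start state, or if $i=N$ and the transition rejects.

Join each $(i,q,0)$ to $v_i$. Join $(i,q,b)$ to $(i+1,q',b')$ whenever $q'$ is not the state produced by the first transition. Let $X=\{v_1,\dots,v_N\}$, and let $T_1(x)$ be the sum of Section 3.2 for this graph.

**Lemma 5.** *If $e^{\beta/2}\ge72N$, then*
$$
0\le e^{-2\beta N}T_1(x)-[x\text{ is accepted}]\le e^{-\beta/2}.
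$$

**Proof.** An independent set has weight at most 2 in each group. Equality holds exactly when it contains a transition vertex of positive weight with $b=x_i$. Thus there is one set of weight $2N$ if $x$ is accepted, and none otherwise.

Suppose exactly $\nu\ge1$ groups have weight below 2. The set is determined by the positions of these groups, their contents, and the state in the group after each of them. There are at most $(36N)^\nu$ such sets, each of weight at most $2N-\nu$. Finally, $\sum_{\nu\ge1}(36Ne^{-\beta})^\nu\le e^{-\beta/2}$. ■

## 4. LOWER BOUNDS FOR PHYLOGENETIC HMM MODELS

Theorem 1 achieves error $\epsilon mn$ in time $2^{O(1/\epsilon)}$ times a polynomial. We now prove the matching lower bound. The tolerance below also covers relative error in the log-likelihood, which is how Wexler and Geiger report accuracy.

**Theorem 2 (optimal trade-off).** *Let $B$ be context dependent, and assume ETH. There is a $\gamma>0$ such that no algorithm, given an instance and $\epsilon>0$, returns a number within*
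$$
\epsilon\,(mn+|\log Z|)
$$
*of $\log Z$ in time $2^{\gamma/\epsilon}$ times a polynomial in the input size.*

*This holds even for multifurcating trees of depth four with $m=O(n\log n)$ and all branch lengths in $[n^{-O(1)},1]$. It also holds for binary trees, if branch lengths as small as $2^{-n^{O(1)}}$ are allowed.*

**Proof.** Take a 3-CNF with $N$ occurrences of literals, listed clause by clause. Introduce one bit for each occurrence, giving a value to its variable. Define one check for each clause, equal to 1 if the clause is false. Define one check $x_p\oplus x_{p'}$ for each two successive occurrences of a variable. Padded with zeros, the checks form a vector $\chi(x)\in\mathbb F_2^{2N}$. The formula is satisfiable exactly when $\chi(x)=0$ for some $x$.

Justesen (1972) gives a linear map $E:\mathbb F_2^{2N}\to\mathbb F_2^M$, constructible in polynomial time, with $M=\Theta(N)$. It sends every nonzero vector to one with at least $\delta_0M$ ones, for an absolute constant $\delta_0>0$.

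Each coordinate of $E\chi(x)$ is a sum modulo 2 of some input bits and some clause checks. A program computes it by keeping the running sum, together with a flag saying whether all literals read so far in the current clause are false. Let program $i$ accept when coordinate $i$ is zero. If the formula is satisfiable, some $x$ is accepted by all $M$ programs. Otherwise, every $x$ is rejected by at least $\delta_0M$ of them.

Place the $9N$ vertices of Section 3.3, group by group, at the sites $2,4,\dots,18N$. Put $n=18N+1$ and $\xi_j=\eta_j$. Every edge joins vertices at most 17 positions apart in this order. Classify the edges by their length and by the position of their left end modulo 18. This gives a system of width $17\cdot18$.

Apply Lemma 4 with $\beta=\lceil2\log(72nM)\rceil$. The instance has $m=\Theta(M\beta)=\Theta(n\log n)$ nodes, and its branch lengths are at least $n^{-O(1)}$.

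Write $Z^*=\max_hP(h,y)$ and $\Lambda'=\Lambda e^{2\beta NM}$. Every root sequence has probability at least $e^{-O(n)}$. So if the formula is satisfiable, the last assertion of Lemma 4 gives
$$
\log Z\ge\log Z^*\ge\log\Lambda'-O(n).\tag{5}
$$
If it is unsatisfiable, we use $Z\le\max_zf(z)$ with Lemmas 4 and 5 to get
$$
\log Z^*\le\log Z\le\log\Lambda'-\tfrac12\delta_0\beta M+O(M).\tag{6}
$$
Since $n=\Theta(M)$ and $\beta\to\infty$, these two thresholds are $\Omega(\beta M)=\Omega(m)$ apart. In both cases the configuration with all labels 0 shows that
$$
|\log Z|\le|\log Z^*|\le|\log\Lambda|+O(n)=O(mn).\tag{7}
$$
Hence an estimate with $\epsilon=c/n$, for a small constant $c>0$, decides satisfiability. It takes time $2^{\gamma n/c}N^{O(1)}$, which contradicts ETH when $\gamma$ is small enough.

For binary trees, resolve every multifurcation using new branches of length $t$. This at most doubles $m$. By Lemma 1, the probability of a substitution on any new branch is $O(mnt)$. Each configuration without such a substitution keeps its probability up to a factor $1-O(mnt)$. By Eq. 7, taking $t=2^{-C'mn}$ for a large constant $C'$ changes $\log Z$ and $\log Z^*$ by $o(1)$. ■

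The reduction runs in polynomial time. So a run-time polynomial in $1/\epsilon$ and the input size would already imply P = NP.

With $k=n$, Theorem 1 computes the likelihood exactly in $O(4^nmn)$ operations. We next show that the base cannot be lowered. The added difficulty is that every root site must now carry two bits, which leaves no spare sites between them.

**Theorem 3 (optimal base).** *Let $B$ be context dependent, and assume the Strong ETH. For no $\delta>0$ can $Z$ be approximated within a factor of 2 in time $(4-\delta)^n$ times a polynomial in the input size. This holds for multifurcating trees of depth five with branch lengths in $[2^{-n^{O(1)}},1]$.*

**Proof.** Take a $q$-CNF on $2n'$ variables, each occurring $O(1)$ times. Constants in this proof may depend on $q$ and on this bound. Pair the variables to form $n'$ variables with values in $\Sigma$. Each clause becomes a conjunction of $O(1)$ *constraints* of the form
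$$
\bigvee_{j\in X}(x_j\ne a_j),\qquad|X|\le q.
$$

The graph joining variables that share a constraint has bounded degree. For large $n'$, its complement has minimum degree at least $n'/2$. It therefore has a Hamiltonian path (Dirac, 1952), which the standard proof finds in polynomial time. Place the variables in this order at the sites $2,\dots,n'+1$. No constraint now involves two consecutive sites. Append $O(q)$ further sites, so that $n=n'+O(q)$.

Fix one constraint. For each $j\in X$ choose a letter $b_j\neq a_j$ from $\eta_j$. Let $\xi_j$ consist of $a_j$ and $b_j$, with $b_j$ labeled as in $\eta_j$. Take the program of length $N=|X|$ that accepts when some site $j\in X$ holds $b_j$. Put its input vertices at $X$, and its other vertices at nonconsecutive appended sites. Giving each edge its own class yields a system with $M=1$ and constant width.

Apply Lemma 4 with $\beta=n^5$. Attach the resulting tree to a new root, common to all constraints, by a branch of length $e^{-4n^3}$. Here and below, lengths are rounded to rationals within a factor of 2.

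Let $\mathcal A$ be the set of sequences in the old root that obey its lists and are accepted. By Lemmas 4 and 5, $f(z)=\Theta(\Lambda e^{2\beta N})$ on $\mathcal A$, and $f(z)=O(\Lambda e^{2\beta N-\beta/2})$ elsewhere. By Lemma 1, a new root sequence $x$ produces $z$ with log-probability $-4n^3d_H(x,z)+O(n)$, where $d_H$ is Hamming distance. Since $\beta/2$ is much larger than $4n^4$, the subtree contributes
$$
\log\Lambda+2\beta N-4n^3d_H(x,\mathcal A)+O(n)\tag{8}
$$
to the log-probability of the data given $x$.

Let $S_j$ be the list of the old root at site $j$. Then
$$
d_H(x,\mathcal A)=|\{j:x_j\notin S_j\}|+[x\text{ violates the constraint}].
$$
Indeed, if $x_j\neq a_j$ for some $j\in X$, choosing $z_j=b_j$ costs only $[x_j\notin S_j]$. Otherwise acceptance requires one more change.

To cancel the first summand, attach twelve leaves to the new root by branches of length $e^{-n^3}$. Where $|S_j|=1$, they hold each letter outside $S_j$ four times. Where $|S_j|=2$, they hold each letter outside $S_j$ five times and each letter inside once. In both cases the number of mismatches with $x_j$ is a constant minus $4[x_j\notin S_j]$.

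Adding these leaves' contribution to Eq. 8 leaves a computable constant, minus $4n^3$ if the constraint is violated, plus $O(n)$. There are $O(n)$ constraints. Summing over $x$ therefore gives
$$
\log Z=Z_0-4n^3\min_x\,\#\{\text{constraints violated by }x\}+O(n^2),
$$
where $Z_0$ is computable in polynomial time.

A factor-2 approximation thus decides satisfiability in time $(4-\delta)^{n'}n^{O(1)}$. This is $(\sqrt{4-\delta})^{2n'}n^{O(1)}$, with a base below 2 that does not depend on $q$. Together with sparsification, this contradicts the Strong ETH. ■

## 5. DISCUSSION

For the rate matrices considered here, there are only two cases. Without context dependence, the likelihood takes linearly many operations. With any context dependence, however weak, the worst-case time for error $\epsilon$ per site and species is $2^{\Theta(1/\epsilon)}$ under ETH, and the block bounds of Wexler and Geiger attain it. Better potentials, higher power means, or entirely different algorithms can improve the constant in the exponent, but not its order.

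The hard instances have designed data, many species, and short branches, and the constant $\gamma$ depends on $B$. The theorems therefore do not conflict with the good accuracy observed on mammalian alignments. They do not determine the trade-off for binary trees whose branch lengths are bounded below by a constant. They also do not cover matrices that allow simultaneous substitutions, or the continuous-time process on whole sequences.

## 6. APPENDIX

### The MPE probability

Wexler and Geiger also bound $Z^*=\max_hP(h,y)$, the probability of the most probable explanation (MPE). Here it is the probability of the best reconstruction of the ancestral sequences.

**Theorem 4 (optimal trade-off for the MPE).** *The first assertion of Theorem 1 holds with $Z^*$ in place of $Z$. So does Theorem 2, under the same assumptions.*

**Proof.** For the first claim, replace sums by maxima in the block computation. For the second, Eqs. 5–7 and the passage to binary trees were all proved for $Z^*$ as well. ■
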